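# The matrix–vector complexity of robust high-dimensional mean estimation: hidden outliers, one-vector filtering, and the price of confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many products with the $n\times d$ data matrix, or its transpose, are needed to estimate a mean at the optimal sub-Gaussian rate with confidence $1-\delta$. The covariance is assumed bounded by the identity, and $n$ exceeds a constant multiple of $d+\log(1/\delta)$. For heavy-tailed data without outliers, the optimal expected number of products is of order
$$\min\Big\{d,\ 1+\frac{\log(1/\delta)}{\log(2+d/\log(1/\delta))}\Big\}.$$
Thus a constant number suffices when $\delta$ is polynomially small in $d$, while at $\delta=e^{-d}$ no method improves by more than a constant factor on reading every column. For a sufficiently small fraction of adversarial outliers, we prove upper and lower bounds that differ by a constant factor and an additive $O(\log^2d)$. The lower bounds hold for all adaptive randomized algorithms that access the data only through such products. Their main ingredient is a small-ball estimate, proved by volume sampling, for a sparse rank-one perturbation of a Gaussian matrix. Our algorithm also attains the optimal dimension-free rate under any $p\ge2$ moments with $O(\log^2d+\log(1/\delta))$ expected products, provided it is given the covariance and an upper bound of the order of that rate.

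## 1 Introduction

The sample mean is one product of the transposed data matrix with a vector. It is also fragile under heavy tails and outliers. Estimators that are optimal in both respects exist [19, 20], and efficient ones are obtained by reweighting the sample along leading eigenvectors of weighted covariance matrices [8, 10, 12, 15, 21]. Most of their work consists of further matrix–vector products. This paper studies how many are necessary.

**Assumption 1 (Strong contamination).** The vectors $x_1,\dots,x_n\in\mathbb R^d$ are i.i.d. with mean $\mu$ and covariance $\Sigma$. An adversary who sees them changes at most $\varepsilon n$ of them. The resulting points $\tilde x_1,\dots,\tilde x_n$ are the rows of $X\in\mathbb R^{n\times d}$.

Throughout, $\delta\in(0,1/10]$ and $L:=\log(1/\delta)$. With $\nu_p:=\sup_{\|v\|=1}(\mathbb E|\langle x_1-\mu,v\rangle|^p)^{1/p}$, the statistical benchmark is
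$$r(n,\delta,\varepsilon):=\sqrt{\frac{\operatorname{tr}\Sigma}{n}}+\nu_2\sqrt{\frac Ln}+\inf_{p\ge2}\nu_p\,\varepsilon^{1-1/p}.\tag{1.1}$$
Over the class $\Sigma\preceq I$, its worst case is of order $\sqrt{(d+k)/n}$, where
$$k:=\varepsilon n+L.$$

Oliveira, Rico and Thompson [21] recently proved that the sample is stable at the rate (1.1) for every $p\ge2$. They also analyzed mirror descent methods that attain this rate for known or isotropic $\Sigma$, using one top eigenvector per iteration. Their iteration bounds are polynomial in $\max_i\|\tilde x_i\|$, and they suggest computing the eigenvectors by a randomized power method. The power method has its own probability of failure, which must also be brought below $\delta$. We therefore measure the cost of the whole computation.

**Definition 1 (Matrix–vector estimator).** A *matrix–vector estimator* is a randomized algorithm that knows $(n,d,\varepsilon,\delta)$ and accesses $X$ only by requesting products $Xv$ or $X^\top w$ with adaptively chosen real vectors. All other computation is free. Its coins are independent of $X$. Its *cost* on a class of distributions is the supremum, over the class and over adversaries, of the expected number of products.

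Multiplying a vector by any weighted covariance matrix takes two products. The same holds for weighted covariances of bucket means. The model thus contains power and Lanczos iterations combined with arbitrary rules for updating the weights.

> **Question 1.** *What is the cost of attaining the sub-Gaussian rate for heavy-tailed data? Is it polylogarithmic in $n$ and $d$ at every confidence level?*

> **Question 2.** *How does the cost change with adversarial outliers, and with higher moments?*

### 1.1 Main results

Call an estimator *$K$-accurate* if, for every distribution with $\Sigma\preceq I$ and every adversary,
$$\mathbb P\Big\{\|\hat\mu-\mu\|>K\sqrt{(d+k)/n}\Big\}\le\delta.$$
The probability includes the coins of the estimator. Let $Q_K$ be the infimum of the costs of $K$-accurate matrix–vector estimators. Define
$$\kappa:=\log\Big(2+\frac dk\Big),\qquad \ell:=\frac{\log(2+d)}{\kappa}\ge1.$$

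**Bounded covariance.**

**Theorem 1 (Matrix–vector complexity).** *There is an absolute constant $K_0\ge1$ with the following property. For every $K\ge K_0$ there are $c_K,C_K>0$ such that, whenever $n\ge C_K(d+k)$,*
$$c_K\min\Big\{d,\ \ell+\frac L\kappa\Big\}\ \le\ Q_K\ \le\ C_K\min\Big\{d,\ \ell^2+\frac L\kappa\Big\}.$$

The condition on $n$ includes $\varepsilon\le1/C_K$. Without outliers, the two bounds always agree.

**Corollary 2 (The price of sub-Gaussian confidence).** *In the setting of Theorem 1 with $\varepsilon=0$, up to factors depending only on $K$,*
$$Q_K\asymp\min\Big\{d,\ 1+\frac{L}{\log(2+d/L)}\Big\}.$$

Indeed, $\ell\le2$ when $L\le\sqrt d$, and $\ell^2\lesssim\sqrt d/\kappa\le L/\kappa$ otherwise.

Corollary 2 answers Question 1. When $n\asymp d\asymp L$, the optimal rate requires $\Omega(d)$ products, although no observation has been corrupted. Table 1 lists the consequences with outliers.

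*Table 1: The order of $Q_K$, for $d\ge2$ and $n\ge C_K(d+k)$.*

| Regime | Lower bound | Upper bound |
|---|---|---|
| $k\le d^{1-\gamma}$, with $\gamma>0$ fixed | $1+L/\log d$ | $1+L/\log d$ |
| $L\ge\log^2d$ | $\min\{d,L/\kappa\}$ | $\min\{d,L/\kappa\}$ |
| $k\ge d$ and $L<\log^2d$ | $\log d+L$ | $\log^2d$ |

**Higher moments.** The same algorithm attains the dimension-free rate (1.1). Its cost does not depend on $n$, on $\varepsilon$, or on the size of the outliers.

**Theorem 3 (Every $p\ge2$).** *Let $\eta:=(\lceil2\varepsilon n\rceil+\lceil\log(12/\delta)\rceil)/n\le1/64$. Suppose we are given $\hat\Sigma\succeq0$ and a positive number*
$$\bar r\ge r(n,\delta,\varepsilon)+\sqrt{\eta\|\hat\Sigma-\Sigma\|}.$$
*Then a matrix–vector estimator of cost $O(\log^2(2+d)+L)$ has error $O(\bar r)$ with probability at least $1-\delta$. For each product with $X$ or $X^\top$, it uses at most one product with $\hat\Sigma$ and $O(n\log n+d)$ further operations.*

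Light tails do not remove the obstruction.

**Theorem 4 (Gaussian inliers).** *Let $s:=\lfloor\min\{d,\varepsilon n/100\}\rfloor\ge2$. Suppose a matrix–vector estimator has error at most $1/5$ with probability at least $1-\delta$ on all $\varepsilon$-contaminated samples from $\mathcal N(\mu,I)$ with $\|\mu\|\le2$. Then, for an absolute constant $c>0$, its cost on this class is at least*
$$c\,\min\Big\{s,\ \frac{\log(d/\delta)}{\log(n/s)}\Big\}.$$

Hence, for a small constant $\varepsilon$ and $n$ a large constant multiple of $d$, the cost in Theorem 3 is optimal throughout the range $\log^2d\le L\le d$.

**Remark 1 (Scope).** We do not close the gap between $\ell$ and $\ell^2$. It matters only for moderate confidence and at least $d^{1-o(1)}$ outliers. Our upper bounds are on expected cost, while the lower bounds also apply to fixed budgets. The lower bounds concern the oracle model of Definition 1, and are not running-time bounds for algorithms with entrywise access. Unlike the methods of [21], Theorem 3 needs a bound on the rate, and it covers a smaller range of $\varepsilon$.

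**Remark 2 (Ideas of the proofs).**

1. *Hiding.* We shift every row of a Gaussian matrix by a common vector, and move a few rows far in the opposite direction. For $T$ products to miss this, the few rows must cancel the shift on a $T$-dimensional query space. Volume sampling shows that they do so with probability at least $e^{-O(T\kappa)}$.
2. *Removing the adversary.* A heavy-tailed distribution produces the same exceptional rows by itself with probability $\delta^{1/4}$. This gives the lower bound for $\varepsilon=0$.
3. *Filtering.* One Gaussian vector reduces a Schatten potential by a factor $e^{\Omega(\kappa)}$ per round. The filter is safe for every outcome of the coins, so high confidence is needed only in a final test. A two-scale truncation argument lets us stop when the weighted covariance has norm of order $1+d/k$.

### 1.2 Related work and organization

**Fast robust and heavy-tailed estimators.** Polynomial-time sub-Gaussian estimators begin with [14, 5]. The running times of the faster methods [6, 18, 15] contain a term of order $dL^2$, up to logarithms, once their own failure probability is reduced to $\delta$. For $n\asymp d\asymp L$, this is the time of $d$ dense products. Corollary 2 shows that no method based on products alone can use asymptotically fewer. In our model, reading the bucket means costs $O(k)$, and Theorem 1 improves on this for $k\ll d$.

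Nearly linear-time robust estimators [4, 12] use polylogarithmically many products at moderate confidence and constant $\varepsilon$. Our filter descends from [8]. Traces of matrix powers as potentials, and Gaussian sketches of the scores, appear in [9, 11]. What we add on this side is the count $\ell^2+L/\kappa$, with its additive dependence on the confidence and the gain $\kappa$. Our statistical input is the stability theorem of [21].

**Query lower bounds.** The failure probability of the power method was analyzed in [17]. Simchowitz, El Alaoui and Recht [22] proved logarithmic lower bounds for principal components by tracking the overlap of the queries with a planted direction. Proposition 12 adapts their idea. Lower bounds for linear systems are given in [3, 13], and a confidence-dependent bound for trace estimation in [16]. The volume sampling identity in Lemma 10 is from [1]; see also [7]. We know of no earlier matrix–vector lower bound for robust or heavy-tailed mean estimation.

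**Organization.** Section 2 collects tools. Section 3 analyzes the filter, and Section 4 derives the upper bounds. Section 5 studies planted rank-one matrices, and Section 6 derives the lower bounds. Routine proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the orthogonal projector onto $V$, and $\mathbf 1_S$ for an indicator vector. We set $\xi_i:=\tilde x_i-\mu$. Constants $c,C$ and those hidden in $\lesssim$ are absolute, except where dependence on $K$ is indicated.

### 2.1 Small balls and concentration

We use three standard facts. Here $g$ is a standard Gaussian vector and $\zeta$ is uniform on the unit sphere of $\mathbb R^d$.

- **(F1)** For unit $x$ and $t\ge0$, $\mathbb P\{|\langle g,x\rangle|\le t\}\le t$ and $\mathbb P\{|\langle\zeta,x\rangle|\le t\}\le t\sqrt d$.
- **(F2)** For $g\in\mathbb R^T$ and $t\in(0,1]$, $\mathbb P\{\|g\|^2\le t^2T\}\ge t^T/2$. This follows by rescaling the case $t=1$.
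- **(F3)** If $\mathcal K=-\mathcal K$, then $\mathbb P\{g-g_0\in\mathcal K\}\ge e^{-\|g_0\|^2/2}\,\mathbb P\{g\in\mathcal K\}$.

Suppose $\Sigma\preceq I$, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$ and $|\phi|\le B_0$. Symmetrization, contraction and Bousquet's inequality [2, Lemma 11.4, Theorems 11.6 and 12.5] give, with probability at least $1-\delta/4$,
$$\sup_{\|v\|=1}\Big|\frac1n\sum_{i=1}^n\phi(\langle v,x_i-\mu\rangle)-\mathbb E\phi(\langle v,x_1-\mu\rangle)\Big|\lesssim\sqrt{\frac{d+L}n}+\frac{B_0L}n.\tag{2.1}$$

### 2.2 Stability

**Definition 2 (Stable sample).** Let $b>0$ and $0<\eta\le1/64$. The sample is *$(\eta,b)$-stable* with respect to $\hat\Sigma$ if there are *good* weights $\gamma_i\ge0$ and *bad* weights $\beta_i\ge0$, with $\gamma_i+\beta_i=1/n$ and $\sum_i\beta_i\le\eta$, such that:

(a) $\|\sum_i\gamma_i\xi_i\|\le\sqrt{\eta b}$ and $\|\sum_i\gamma_i\xi_i\xi_i^\top-\hat\Sigma\|\le b$;

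(b) $\|\sum_if_i\xi_i\xi_i^\top\|\le b$ whenever $0\le f\le\gamma$ and $\sum_if_i\le\eta$.

The next lemma reformulates the stability theorem of [21]. Appendix A.1 states that theorem and gives the translation.

**Lemma 5 (Stability with high probability).** *Let $\eta$ be as in Theorem 3. With probability at least $1-\delta/4$, the sample is $(\eta,b)$-stable for every positive $b\ge C\,r(n,\delta,\varepsilon)^2/\eta+\|\hat\Sigma-\Sigma\|$.*

## 3 Filtering with one vector

In this section the sample is fixed and $(\eta,b)$-stable, and $B:=\sqrt{b/\eta}$. The algorithm knows $\eta$, $b$ and $\hat\Sigma$. It maintains factors $u\in[0,1]^n$, to which we associate
$$\mu_u:=\frac{\sum_iu_i\tilde x_i}{\sum_iu_i},\qquad A(u):=\frac1n\sum_iu_i(\tilde x_i-\mu_u)(\tilde x_i-\mu_u)^\top-\hat\Sigma+5bI.$$
Computing $A(u)v$ takes two products: center $Xv$ at its $u$-weighted mean, multiply entrywise by $u/n$, and apply $X^\top$. A weighted mean minimizes the weighted sum of squares in every direction. Hence
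$$u'\le u\quad\Longrightarrow\quad A(u')\preceq A(u).\tag{3.1}$$
The analysis also uses the unobserved matrix $O(u):=\sum_i\beta_iu_i\xi_i\xi_i^\top$.

### 3.1 Deterministic invariants

For a unit vector $v$, let $z_i$ be $\langle v,\tilde x_i\rangle$ minus a median of these $n$ numbers. Define the scores $h_i:=z_i^2\mathbf 1\{|z_i|>2B\}$. Each of the following operations uses one product.

- $\mathsf{Trim}(v)$ sets $u_i:=0$ whenever $h_i>0$.
- $\mathsf{Filter}(v)$ replaces $u_i$ by $u_i(1-th_i)_+$, where $t\ge0$ is the least number with $\frac1n\sum_iu_i(1-th_i)_+h_i\le8b$.

By Definition 2(b), the set $\{i:|\langle v,\xi_i\rangle|>B\}$ has good mass less than $\eta$. It therefore contains fewer than $2\eta n$ indices. So the median is within $B$ of $\langle v,\mu\rangle$, that is,
$$|z_i-\langle v,\xi_i\rangle|\le B\qquad(i\in[n]).\tag{3.2}$$

**Lemma 6 (Safety).** *Start from $u=\mathbf 1$. Apply $\mathsf{Trim}$ twice and then $\mathsf{Filter}$ any number of times, with arbitrary unit vectors. Then $\frac1n\sum_iu_i\ge1-4\eta$, and*
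$$\tfrac12O(u)\preceq A(u)\preceq O(u)+6bI,\qquad\|\mu_u-\mu\|\le8\sqrt{\eta b}+3\sqrt{\eta\|A(u)\|}.\tag{3.3}$$
*Moreover, $v^\top O(u)v\le27b$ after a call to $\mathsf{Filter}(v)$.*

*Proof.* If $h_i>0$, then (3.2) gives $|\langle v,\xi_i\rangle|>B$ and $h_i\le4\langle v,\xi_i\rangle^2$. Thus each $\mathsf{Trim}$ removes good mass less than $\eta$, and $\sum_i\gamma_ih_i\le4b$.

Now let the parameter in $\mathsf{Filter}$ increase from $0$ to its final value. At time $t$, total mass is lost at rate
$$\frac1n\sum_iu_ih_i\mathbf 1\{th_i<1\}>8b.$$
Good mass is lost at rate at most $4b$. So all calls to $\mathsf{Filter}$ together remove no more good mass than bad mass, which is at most $\eta$. Altogether, at most $3\eta$ good mass and $\eta$ bad mass are lost.

Apply Definition 2(b) to $f_i=\gamma_i(1-u_i)/3$. With Definition 2(a) and Cauchy–Schwarz, this gives
$$-4bI\preceq\sum_i\gamma_iu_i\xi_i\xi_i^\top-\hat\Sigma\preceq bI,\qquad\Big\|\sum_i\gamma_iu_i\xi_i\Big\|\le4\sqrt{\eta b}.\tag{3.4}$$
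The vector $m_\beta:=\sum_i\beta_iu_i\xi_i$ satisfies $m_\beta m_\beta^\top\preceq\eta O(u)$. Put $m:=\frac1n\sum_iu_i\xi_i$ and $\bar u:=\frac1n\sum_iu_i\ge\frac12$. Then
$$mm^\top/\bar u\preceq64\eta bI+4\eta O(u)\preceq bI+\tfrac12O(u).$$
Both claims in (3.3) follow, because $\mu_u-\mu=m/\bar u$ and
$$A(u)=\sum_i\gamma_iu_i\xi_i\xi_i^\top-\hat\Sigma+O(u)-mm^\top/\bar u+5bI.$$

Finally, (3.2) implies $\langle v,\xi_i\rangle^2\le9B^2+\frac94h_i$. After $\mathsf{Filter}(v)$, therefore, $v^\top O(u)v\le9b+18b$. ∎

### 3.2 One round

Fix a *slack parameter* $\theta\in(0,1/9]$. Let $D:=33b\theta^{-3}$ and $\Psi_q(u):=\operatorname{tr}[(A(u)/D)^q]$.

For odd $q=2j+1\ge3$, a *round of order $q$* draws a standard Gaussian $g$, computes $v=A(u)^jg$, and calls $\mathsf{Filter}(v/\|v\|)$ if $v\ne0$. It uses at most $q$ products.

**Lemma 7 (Contraction).** *If a round of order $q$ changes $u$ to $u'$, then*
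$$\mathbb E[\Psi_q(u')\mid u]\le3\theta\,\Psi_q(u)+\theta d.$$

*Proof.* Write $A=A(u)$ and $A'=A(u')$. By (3.1) and (3.3), $0\preceq A'\preceq A$. For each unit eigenvector $e$ of $A'$, Jensen's inequality gives
$$e^\top A^{q-1}e\ge(e^\top Ae)^{q-1}\ge(e^\top A'e)^{q-1}.$$
Summing over an eigenbasis and using (3.3),
$$\operatorname{tr}A'^q\le\operatorname{tr}(A'A^{q-1})\le6b\operatorname{tr}A^{q-1}+\sum_i\beta_iu_i'\sigma_i^2,\qquad\sigma_i:=\|A^j\xi_i\|.$$
For every outcome of $g$,
$$u_i'\sigma_i^2\le\theta^{-2}u_i'\langle v,\xi_i\rangle^2+u_i\sigma_i^2\,\mathbf 1\{|\langle v,\xi_i\rangle|<\theta\sigma_i\}.$$
Sum this with weights $\beta_i$.

- By Lemma 6, the first terms contribute at most $27b\theta^{-2}\|v\|^2$. Also $\mathbb E\|v\|^2=\operatorname{tr}A^{q-1}$.
- Since $\langle v,\xi_i\rangle\sim\mathcal N(0,\sigma_i^2)$, (F1) bounds the expected contribution of the second terms by $\theta\operatorname{tr}(O(u)A^{q-1})\le2\theta\operatorname{tr}A^q$.

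Hence
$$\mathbb E\operatorname{tr}A'^q\le\theta D\operatorname{tr}A^{q-1}+2\theta\operatorname{tr}A^q.$$
Divide by $D^q$ and use $t^{q-1}\le t^q+1$ for $t\ge0$. ∎

### 3.3 The algorithm

Set
$$H:=100(d+2)^2,\qquad J:=\Big\lceil\frac{6\log H}{\log(1/\theta)}\Big\rceil,\qquad M:=\Big\lceil\frac{\log(4\sqrt d/\delta)}{\log(1/\theta)}\Big\rceil.$$
Let $q_*\ge3$ be the least power of $3$ with $H^{1/q_*}\le1/\theta$. A *trial* has three steps.

1. Set $u:=\mathbf 1$. Call $\mathsf{Trim}$ on two independent uniform unit vectors.
2. For $q=3,9,\dots,q_*$, perform $J$ rounds of order $q$.
3. Draw a uniform unit vector $\zeta$. Accept if $\|A(u)^M\zeta\|\le(D/\theta)^M$.

The algorithm runs independent trials and returns $\mu_u$ from the first one that accepts. It returns $0$ if none of the first $\lceil\log_2(4/\delta)\rceil$ trials accepts. On an unstable sample $u$ might vanish, in which case the trial rejects.

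**Proposition 8 (Guarantee and cost).** *On any input, one trial uses at most*
$$C\Big(1+\frac{\log(2+d)}{\log(1/\theta)}\Big)^2+\frac{CL}{\log(1/\theta)}\tag{3.5}$$
*products. On a stable sample, the expected number of trials is at most $2$. On such a sample, with probability at least $1-3\delta/4$, the output comes from an accepted trial with $\|A(u)\|\le33b\theta^{-5}$.*

*Proof.* A trial uses $O(Jq_*+M)$ products, which gives (3.5).

By (3.2), a point surviving step 1 has $|\langle v,\xi_i\rangle|\le3B$ for both random vectors $v$. By (F1), this has probability at most $9B^2d/\|\xi_i\|^2$. Hence $\mathbb E\operatorname{tr}O(u)\le9bd$ after step 1, whatever the size of the outliers. By (3.3), $\mathbb E\Psi_1\le15bd/D\le d$.

Suppose $\Psi_{q/3}\le H$ when the rounds of order $q$ begin. Then $\Psi_q\le H^3$. Since $3\theta\le\sqrt\theta$, Lemma 7 shows that after these rounds the conditional expectation of $\Psi_q$ is at most $\theta^{J/2}H^3+d\le d+1$.

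There are at most $d+2$ values of $q$. By Markov's inequality and a union bound, $\Psi_{q_*}\le H$ at the end of step 2 with probability at least
$$1-\frac{(d+3)(d+1)}H\ge\frac12.$$
In that case $\|A(u)\|\le D/\theta$ and the trial accepts. So the expected number of trials is at most $2$, and all trials reject with probability at most $\delta/4$.

If $\|A(u)\|>D/\theta^2$, acceptance forces $|\langle\zeta,e\rangle|\le\theta^M$ for a top unit eigenvector $e$. By (F1), this has probability at most $\delta/4$ in each trial. Its total probability is therefore at most $\delta/2$. ∎

## 4 Statistical rates and upper bounds

Suppose the sample is stable with probability at least $1-\delta/4$. The unconditional expected number of trials is then at most $2+\frac\delta4\lceil\log_2(4/\delta)\rceil\le3$. Thus (3.5) also bounds the cost, up to a constant.

*Proof of Theorem 3.* Take $\theta=1/9$ and $b=C\bar r^2/\eta$. Lemma 5, Proposition 8 and (3.3) give error $O(\sqrt{\eta b})=O(\bar r)$ with probability at least $1-\delta$. Medians and the parameter $t$ in $\mathsf{Filter}$ are found by sorting. ∎

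For Theorem 1 we take $\theta$ much smaller when $k\ll d$. The error bound (3.3) is then too weak, and we replace it by truncation at two scales.

*Proof of the upper bound in Theorem 1.* Let $\rho:=\sqrt{(d+k)/n}$. The sample is also $\rho^2$-contaminated. Apply Lemma 5 at that level, with $\hat\Sigma=0$ and with $\delta/2$ in place of $\delta$. We obtain stability with $\eta\asymp\rho^2$ and $b$ an absolute constant.

Run the algorithm with these values, with $\delta/2$ in place of $\delta$, and with
$$\theta:=\frac19\Big(\frac k{d+k}\Big)^{1/5}.$$
Since $\log(1/\theta)\ge\kappa/5$, the cost is $O(\ell^2+L/\kappa)$. By Proposition 8, (3.3) and (3.4), with probability at least $1-\delta/2$,
$$\frac1n\sum_i(1-u_i)\lesssim\rho^2,\qquad\Big\|\frac1n\sum_iu_i\xi_i\xi_i^\top\Big\|\lesssim\frac{d+k}k.\tag{4.1}$$

Let $B_0:=\rho n/k\ge1/\rho$. Let $\phi_1(t)$ be $t$ clipped to $[-B_0,B_0]$, and put $\phi_2(t):=(|\phi_1(t)|-1/\rho)_+$. For a centered random variable $Z$ of variance at most $1$,
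$$|\mathbb E\phi_1(Z)|\le1/B_0\le\rho,\qquad\mathbb E\phi_2(Z)\le\rho.$$
Contamination changes an empirical average of either function by at most $2B_0\varepsilon\le2\rho$. Also $B_0L/n\le\rho$. So (2.1) gives, with probability at least $1-\delta/2$,
$$\sup_{\|v\|=1}\Big|\frac1n\sum_i\phi_j(\langle v,\xi_i\rangle)\Big|\lesssim\rho\qquad(j=1,2).\tag{4.2}$$

Fix a unit $v$ and write $t_i=\langle v,\xi_i\rangle$. We have $|t-\phi_1(t)|\le t^2/B_0$ and $|\phi_1|\le1/\rho+\phi_2$. Therefore
$$\Big|\frac1n\sum_iu_it_i\Big|\le\Big|\frac1n\sum_i\phi_1(t_i)\Big|+\frac1{\rho n}\sum_i(1-u_i)+\frac1n\sum_i\phi_2(t_i)+\frac1{B_0n}\sum_iu_it_i^2.$$
By (4.1) and (4.2), each term is $O(\rho)$. Since $\frac1n\sum_iu_i\ge\frac12$, we get $\|\mu_u-\mu\|\lesssim\rho$.

Finally, $d$ products reveal $X$, after which the same algorithm can be run at no further cost. ∎

## 5 Hiding a rank-one matrix

In this section, $G\in\mathbb R^{N\times d}$ has independent standard Gaussian entries. An algorithm requests at most $T\ge1$ products with
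$$Y=G+ya^\top,\qquad y\in\mathbb R^N,\ a\in\mathbb R^d,$$
where $G$, $y$ and $a$ are independent. Most coordinates of $y$ will equal $-1$, so most rows of $Y$ have mean $-a$. The remaining coordinates are chosen so that $\mathbb Ey=0$.

### 5.1 The likelihood of a transcript

Fix the coins of the algorithm. By Gram–Schmidt, we may assume that its right queries $v$ are orthonormal, and likewise its left queries $w$. Let $V$ and $W$ be their current spans.

The new information in a right query is $P_{W^\perp}Yv$. In a left query it is $P_{V^\perp}Y^\top w$. In both cases it consists of coordinates of $Y$ along Frobenius-orthonormal matrices that are determined by the past and orthogonal to those already revealed. Given the past and $(y,a)$, these coordinates are independent Gaussians of unit variance, whose means are the corresponding coordinates of $ya^\top$. This has two consequences.

- **(L1)** The conditional Kullback–Leibler divergence of one answer from its law under $Y=G$ is at most $\frac12\|y\|^2\langle v,a\rangle^2$ for a right query. It is at most $\frac12\langle w,y\rangle^2\|a\|^2$ for a left query.
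- **(L2)** Let $\Pi$ be the projector onto all revealed coordinates. For fixed $(y,a)$, the density of the final transcript with respect to its law under $Y=G$ is
$$\exp\big(\langle\Pi Y,ya^\top\rangle-\tfrac12\|\Pi(ya^\top)\|_F^2\big).$$
Moreover, $\|\Pi(ya^\top)\|_F^2\le\|P_Wy\|^2\|a\|^2+\|y\|^2\|P_Va\|^2$.

### 5.2 High confidence, via volume sampling

Let $s$ be an integer with $2T\le s\le d$, and let $\alpha:=N/s\ge2$. Draw independent uniform $s$-subsets $S,S'$ of $[N]$ and a standard Gaussian vector $g$ supported on $S'$. Set
$$y:=-\mathbf 1+\alpha\mathbf 1_S+\alpha g,\qquad a\sim\mathcal N(0,I/d).\tag{5.1}$$
The rows in $S$ cancel the shift on average. The rows in $S'$ correct the remaining fluctuation.

**Lemma 9 (Sparse small balls).** *For every subspace $W\subseteq\mathbb R^N$ of dimension $T$,*
$$\mathbb P\big\{\|P_Wy\|^2\le T,\ \|y\|\le5\alpha\sqrt s\big\}\ge(C\alpha)^{-2T}.$$

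The difficulty is that $W$ may be concentrated on a few coordinates, which a typical $S'$ misses. The following lemma handles this.

**Lemma 10 (Many well-conditioned row subsets).** *Let $U\in\mathbb R^{N\times T}$ have orthonormal columns. Let $U_{S'}$ consist of its rows in $S'$, and put $\Gamma_{S'}:=U_{S'}^\top U_{S'}$. With probability at least $\frac12(2\alpha)^{-T}$, the matrix $\Gamma_{S'}$ is invertible and $\operatorname{tr}\Gamma_{S'}^{-1}\le4\alpha T$.*

*Proof.* Apply the Cauchy–Binet formula to $U$, and to $U$ with one column deleted. Summing over all $s$-subsets gives
$$\sum_{S'}\det\Gamma_{S'}=\binom{N-T}{s-T},\qquad\sum_{S'}\operatorname{tr}\operatorname{adj}\Gamma_{S'}=T\binom{N-T+1}{s-T+1}.$$
So if $S'$ is drawn with probability proportional to $\det\Gamma_{S'}$, then
$$\mathbb E\operatorname{tr}\Gamma_{S'}^{-1}\le T\,\frac{N-T+1}{s-T+1}\le2\alpha T.$$
By Markov's inequality, the desired subsets carry at least half of the total determinant. Each determinant is at most $1$. Their fraction among all $s$-subsets is therefore at least
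$$\frac12\binom{N-T}{s-T}\Big/\binom Ns=\frac12\prod_{j=0}^{T-1}\frac{s-j}{N-j}\ge\frac12(2\alpha)^{-T}.\qquad∎$$

*Proof of Lemma 9.* Let the columns of $U$ be an orthonormal basis of $W$. Condition on a set $S'$ as in Lemma 10.

The vector $e:=U^\top(\mathbf 1-\alpha\mathbf 1_S)$ is centered and independent of $S'$. Since
$$\operatorname{Cov}(\alpha\mathbf 1_S)=\alpha\frac{N-s}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big),$$
it satisfies $\mathbb Eee^\top\preceq\alpha I$. Identify $g$ with a vector in $\mathbb R^{S'}$, and define $g_0:=\alpha^{-1}U_{S'}\Gamma_{S'}^{-1}e$. Then
$$U^\top y=\alpha U_{S'}^\top(g-g_0),\qquad\mathbb E_S\|g_0\|^2\le\alpha^{-1}\operatorname{tr}\Gamma_{S'}^{-1}\le4T.$$
With probability at least $1/2$ over $S$, we have $\|g_0\|^2\le8T$. Condition on such an $S$.

Let $E$ be the column space of $U_{S'}$, which has dimension $T$. Put
$$\mathcal K:=\{z:\|P_Ez\|^2\le T/\alpha^2,\ \|P_{E^\perp}z\|^2\le2s\}.$$
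By (F2), (F3) and Markov's inequality,
$$\mathbb P\{g-g_0\in\mathcal K\}\ge\tfrac14e^{-4T}\alpha^{-T}.$$
On this event $\|U^\top y\|^2\le T$, because $\|U_{S'}\|\le1$. Also
$$\|y\|\le\alpha\sqrt s+\alpha\big(\sqrt{8T}+\sqrt{2s+T}\big)\le5\alpha\sqrt s.$$
Multiplying the three probabilities proves the lemma. ∎

Write $\mathbb P_0$ for the model $Y=G$ and $\mathbb P_1$ for the model (5.1). Define
$$\mathcal G:=\{1/2\le\|a\|\le2,\ \|y\|\le5\alpha\sqrt s\}.$$

**Proposition 11 (The planted matrix can go unnoticed).** *For every event $\mathcal E$ determined by the transcript and the coins,*
$$\mathbb P_1(\mathcal E\cap\mathcal G)\ge(C\alpha)^{-3T}\,\mathbb P_0(\mathcal E).$$

*Proof.* Fix the coins and a transcript. Enlarge $V$ and $W$ to dimension exactly $T$. Average the density in (L2), multiplied by $\mathbf 1_{\mathcal G}$, over the prior law of $(y,a)$. Both that law and $\mathcal G$ are invariant under $a\mapsto-a$, and $\cosh\ge1$. So the average is at least
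$$\mathbb E_{y,a}\Big[\mathbf 1_{\mathcal G}\exp\big(-\tfrac12\|P_Wy\|^2\|a\|^2-\tfrac12\|y\|^2\|P_Va\|^2\big)\Big].\tag{5.2}$$
In this expectation, $V$ and $W$ are fixed.

By (F2), $\|P_Va\|^2\le T/(25\alpha^2d)$ with probability at least $\frac12(5\alpha)^{-T}$. Independently, $\|P_{V^\perp}a\|^2\in[1/4,3]$ with probability bounded below by an absolute constant, since $d-T\ge d/2$.

Suppose these two events and the event of Lemma 9 hold. Then $\mathcal G$ holds and, as $s\le d$, the exponential in (5.2) is at least $e^{-5T/2}$. Hence (5.2) is at least $(C\alpha)^{-3T}$ for every transcript. Integrate over $\mathcal E$ under $\mathbb P_0$. ∎

### 5.3 Constant confidence, via mutual information

**Proposition 12 (Information grows at most geometrically).** *Let $\alpha\ge2$ and $N\le\alpha d$. Let $y_i=\alpha\chi_i-1$, with $\chi_i$ independent Bernoulli variables of mean $1/\alpha$. Let $a$ be uniform on the unit sphere. Then every estimate $\hat a$ based on $T$ products satisfies*
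$$\mathbb P\{\|\hat a-a\|\le1/2\}\le3(3\alpha^3)^T/d.$$

*Proof.* Fix the coins. Let $I_t$ be the mutual information between $(y,a)$ and the first $t$ answers.

For fixed unit vectors $v,w$, the variables $\sqrt d\langle v,a\rangle$ and $2\langle w,y\rangle/\alpha$ are centered and sub-Gaussian with variance proxy $1$. Hence
$$\mathbb Ee^{d\langle v,a\rangle^2/4}\le\sqrt2,\qquad\mathbb Ee^{\langle w,y\rangle^2/\alpha^2}\le\sqrt2.$$
Let $Z_t$ be the corresponding exponent for the $t$-th query, or $0$ if the algorithm has stopped. That query is a function of the earlier answers. The Donsker–Varadhan inequality therefore gives $\mathbb EZ_t\le I_{t-1}+1$.

Since $\|y\|^2\le\alpha^3d$, the chain rule and (L1) give
$$I_t-I_{t-1}\le2\alpha^3\,\mathbb EZ_t\le2\alpha^3(I_{t-1}+1).$$
Thus $1+I_T\le(3\alpha^3)^T$.

A ball of radius $1/2$ meets the unit sphere within a cap $\{a:\langle a,v\rangle\ge\sqrt3/2\}$, which has measure at most $e^{-3d/8}$. Fano's inequality bounds the probability of success by $(I_T+\log2)/(3d/8)$. ∎

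## 6 Lower bounds

Let an estimator as in Theorem 1 or Theorem 4 have cost $Q<\infty$. If it requests no product, its output is independent of the data and cannot be accurate for two distant means. So this happens with probability at most $2\delta$, and $Q\ge4/5$.

Put $T:=\lceil10Q\rceil\le12Q$. On every admissible instance, the estimator stops within $T$ products with probability at least $0.9$. We apply Section 5 to the estimator halted after $T$ products.

### 6.1 Gaussian inliers

*Proof of Theorem 4.* Take $N=n$, $\alpha=n/s$ and $X=Y$. We may assume $T\le s/2$.

Under $\mathbb P_0$, the estimator stops within $T$ products with $\|\hat\mu\|\le1/5$ with probability at least $0.8$. Under (5.1), given $(y,a)\in\mathcal G$, the matrix $Y$ is a sample from $\mathcal N(-a,I)$ with at most $2s$ rows changed. The same output then has error at least $0.3$. Proposition 11 gives $\delta\ge0.8(C\alpha)^{-3T}$, so $T\log\alpha\gtrsim L$.

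In the model of Proposition 12, at most $\varepsilon n$ rows are changed with probability at least $0.99$. So, with probability at least $0.7$, the estimator stops within $T$ products and $\|\hat\mu+a\|\le1/5$. This gives $T\log\alpha\gtrsim\log d$. ∎

### 6.2 An embedding for every sample size

We now prove the lower bound in Theorem 1. Let $c_1>0$ be sufficiently small in terms of $K$, and define
$$s:=\Big\lfloor\frac{c_1\min\{k,d\}}\kappa\Big\rfloor.$$
If $s<2$, then either $d\lesssim_K1$ or $k\lesssim_K\kappa$. In the second case $\ell+L/\kappa\lesssim_K1$. In both cases $Q\ge4/5$ suffices.

Assume therefore that $s\ge2$, and set
$$\alpha:=\lceil d/s\rceil^2,\qquad N:=\alpha s,\qquad\omega:=(200K)^2\,\frac{d+k}n\le1.$$
Both $\alpha$ and $N/d$ exceed any prescribed constant when $c_1$ is small. On the other hand,
$$\log\alpha\le C\kappa\log(1/c_1).\tag{6.1}$$

**The embedding.** Let $Y\in\mathbb R^{N\times d}$ have rows $Y_1,\dots,Y_N$ with average $\bar Y$, and put $Y_0:=0$. Draw independent indices $j_1,\dots,j_n$. Each equals $0$ with probability $1-\omega$ and is otherwise uniform on $[N]$. Let $X$ have rows $Y_{j_i}/(10\sqrt\omega)$.

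These rows are i.i.d. from a distribution $P_Y$ with mean $\sqrt\omega\,\bar Y/10$. Its covariance is at most $I$ whenever $\|Y\|\le10\sqrt N$. Treating the indices as coins, one product with $Y$ simulates one product with $X$. We rescale means and estimates by $10/\sqrt\omega$ and write $\hat m:=10\hat\mu/\sqrt\omega$. In these units, the permitted error is $1/20$.

**The Gaussian part.** Let
$$\mathcal R:=\{\|G\|\le2\sqrt N,\ \|\bar G\|\le1/20\}.$$
Since $N\ge1600d$, Gaussian concentration gives $\mathbb P(\mathcal R^c)\le2e^{-N/3200}\le0.01$.

**Multiplicities.** Let $\lambda:=\lceil2e(200K)^2(1+k/d)\rceil$. Call the index sequence *balanced* if every subset of $[N]$ of size at most $2s$ is hit at most $\lambda s$ times. Since $d/N\le\alpha^{-1/2}$,
$$\frac{2e\,\omega n}{\lambda N}\le\alpha^{-1/2}.\tag{6.2}$$
The binomial tail bound and a union bound show that the sequence is unbalanced with probability at most
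$$\binom N{2s}\alpha^{-\lambda s/2}\le\alpha^{4s-\lambda s/2}\le0.01.$$
Moreover, $\lambda s\le CK^2c_1k/\kappa$. By (6.1), we can choose $c_1$ so that
$$\lambda s\le k/2,\qquad2\lambda s\log\alpha\le k/8.\tag{6.3}$$

### 6.3 The confidence term

We claim that
$$Q\gtrsim_K\min\{L,d\}/\kappa.\tag{6.4}$$
This is immediate if $T>s/2$, so assume $T\le s/2$.

Let $\mathcal E$ be the event that the indices are balanced, the estimator stops within $T$ products, and $\|\hat m\|\le1/10$. On $\mathcal R$, the distribution $P_G$ is admissible and its rescaled mean has norm at most $1/20$. Hence $\mathbb P_0(\mathcal E)\ge1/2$. By Proposition 11,
$$\mathbb P_1(\mathcal E\cap\mathcal G\cap\mathcal R)\ge\tfrac12(C\alpha)^{-3T}-2e^{-\alpha s/3200}\ge\tfrac14(C\alpha)^{-3T}.\tag{6.5}$$
The last step uses $T\le s/2$ and the fact that $\alpha$ is large.

To bound the left side from above, fix $(G,S,S',g,a)$ in $\mathcal G\cap\mathcal R$. Put $Y^\circ:=G-\mathbf 1a^\top$ and $F:=S\cup S'$. The matrices $Y$ and $Y^\circ$ differ only in the rows of $F$. Furthermore,
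$$\|Y^\circ\|\le4\sqrt N,\qquad\|\bar Y^\circ\|\ge0.45.$$
Since $k=\varepsilon n+L$, one of the following two cases holds.

*Case 1: $\varepsilon n\ge k/2$.* Draw the clean sample from $P_{Y^\circ}$. When the indices are balanced, the adversary replaces the rows drawn from $Y^\circ$ by the corresponding rows of $Y$. By (6.3), this changes at most $\varepsilon n$ points. On $\mathcal E$, the rescaled error is at least $0.35$. So the conditional probability of $\mathcal E$ is at most $\delta$.

*Case 2: $L\ge k/2$.* Here we use no adversary. Modify $P_Y$ by dividing the probability of each index in $F$ by $\alpha^2$, and giving the freed mass to the index $0$. Call the resulting distribution $P'$.

We first check that $P'$ is admissible. Let $\Delta$ be the diagonal matrix with entries $\alpha^{-1}$ on $F$ and $1$ elsewhere. Then $\|\Delta y\|^2\le N+25s\le4N$, so
$$\|\Delta Y\|\le\|G\|+\|\Delta y\|\|a\|\le6\sqrt N.$$
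The second moment matrix of $P'$ is $(\Delta Y)^\top\Delta Y/(100N)\preceq I$.

The rescaled mean of $P'$ differs from $\bar Y^\circ$ by
$$\frac1N\Big\|\sum_{j\in F}(\alpha^{-2}Y_j-Y_j^\circ)\Big\|\le\frac{\sqrt{2s}\,(6+4)\sqrt N}N=10\sqrt{2/\alpha}\le0.1.$$
Thus, on $\mathcal E$, the rescaled error under $P'$ is at least $0.25$. It follows that $\mathcal E$ has probability at most $\delta$ under $P'$.

Each balanced index sequence is at least $\alpha^{-2\lambda s}$ times as likely under $P'$ as under $P_Y$. By (6.3),
$$\alpha^{-2\lambda s}\ge e^{-k/8}\ge\delta^{1/4}.$$
So the conditional probability of $\mathcal E$ under $P_Y$ is at most $\delta^{3/4}$.

In both cases, (6.5) yields $\frac14(C\alpha)^{-3T}\le\delta^{3/4}$. With (6.1), this gives $T\gtrsim_KL/\kappa$ and proves (6.4).

### 6.4 The dimension term

Suppose first that $\varepsilon n\ge k/2$. Use the embedding of Section 6.2 with the model of Proposition 12, which applies because $N=\alpha s\le\alpha d$. On $\mathcal R$, the clean distribution $P_{G-\mathbf 1a^\top}$ is admissible, and its rescaled mean is within $1/20$ of $-a$.

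The expected number of sampled indices $j$ with $\chi_j=1$ is $\omega n/\alpha$. By (6.2) and (6.3), this is at most $\lambda s\alpha^{-1/2}\le k/200$. So the adversary can make the required replacements with probability at least $0.99$.

Hence, with probability at least $0.7$, the estimator stops within $T$ products and $\|\hat m+a\|\le1/10$. Proposition 12 and (6.1) give $Q\gtrsim_K\ell$.

Suppose instead that $L\ge k/2$. If $L\ge\log(2+d)$, then $\ell\le L/\kappa$. Otherwise $k\le2\log(2+d)$, and $\ell\lesssim1$. So $\ell\lesssim1+L/\kappa$, and no separate bound is needed.

Finally, $\kappa\le\log3$ when $L\ge d$. Combining these observations with (6.4) and $Q\ge4/5$ gives
$$Q\gtrsim_K\min\{d,\ \ell+L/\kappa\}.$$
This completes the proof of Theorem 1. ∎

## Appendix A Remaining proofs

### A.1 Proof of Lemma 5

We use the following form of the stability theorem of [21, Section 5.3].

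> Let $k_0:=\lceil2\varepsilon n\rceil+\lceil\log(3/\delta)\rceil\le n/4$ and $\eta:=k_0/n$. With probability at least $1-\delta$, there is a probability vector $w^*$ with entries at most $1/(n-k_0)$ and the following property. Every probability vector $w\le w^*/(1-\eta)$ satisfies
> $$\Big\|\sum_iw_i\xi_i\Big\|\le R,\qquad\Big\|\sum_iw_i\xi_i\xi_i^\top-\Sigma\Big\|\le R^2/\eta,$$
> where $R\le C\,r(n,\delta,\varepsilon)$.

That paper assumes $\Sigma\ne0$. For $\Sigma=0$, take $w^*$ uniform on the unchanged points.

Apply this statement with $\delta/4$ in place of $\delta$. Set $\gamma:=(1-\eta)w^*$ and $\beta_i:=1/n-\gamma_i$. Then $\beta\ge0$ and $\sum_i\beta_i=\eta$. Taking $w=w^*$ gives
$$\Big\|\sum_i\gamma_i\xi_i\Big\|\le R,\qquad\Big\|\sum_i\gamma_i\xi_i\xi_i^\top-\hat\Sigma\Big\|\le\frac{R^2}\eta+\eta\|\Sigma\|+\|\Sigma-\hat\Sigma\|.$$

Now let $0\le f\le\gamma$ have mass at most $\eta$. Enlarge it to $f'\le w^*$ of mass exactly $\eta$, and put $w:=(w^*-f')/(1-\eta)$. Since $f'=w^*-(1-\eta)w$,
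$$\Big\|\sum_if_i\xi_i\xi_i^\top\Big\|\le\Big\|\sum_if_i'\xi_i\xi_i^\top\Big\|\le\frac{2R^2}\eta+\eta\|\Sigma\|.$$

Finally, $\eta\lesssim\varepsilon+L/n$ and $\nu_2\le\nu_p$ imply $\eta\nu_2\lesssim r(n,\delta,\varepsilon)$. Hence $\eta\|\Sigma\|\lesssim r(n,\delta,\varepsilon)^2/\eta$, and both parts of Definition 2 follow. ∎
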